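\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{thm}[propo]{Theorem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\SR}{\mathsf{SR}}
\newcommand{\AR}{\mathsf{AR}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vph}{\varphi}
\newcommand{\smin}{\sigma_{\min}(W)}
\DeclareMathOperator{\sign}{sign}

\title{Robustness of Bayes classifiers for latent models:\\ A short proof with the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness to adversarial perturbations often costs accuracy on clean data. Javanmard and Mehrabi proved that this cost vanishes for features $x=\vph(Wz)\in\reals^d$ generated from a latent Gaussian mixture: against $\ell_p$ perturbations of size $\eps$, with $p\ge2$, the adversarial and standard risks of the Bayes classifier differ by $o(1)$ whenever $\eps d^{1/2-1/p}/\smin\to0$. We prove their theorem with a single chain of inequalities, which compares the latent code of a test point with that of its perturbation. The proof computes neither the distribution of the features nor the adversary's best response. It applies to every classifier that is a half-space in the latent variable, and the bound it gives is attained. Their results on generalized linear models and on adversarial training follow in a few more lines.
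\end{abstract}

\section{Introduction}

Accurate classifiers can often be fooled by small changes to their input \citep{szegedy}. Adversarial training reduces this vulnerability \citep{madry}, but tends to lower the accuracy on unperturbed data. For some distributions the loss is unavoidable \citep{tsipras,dobriban}. It is therefore useful to know which distributions admit a classifier that is nearly optimal by both measures, and why.

\citet{jm} gave a natural family of such distributions. A latent vector $z\in\reals^k$ is drawn from a Gaussian mixture, and the learner sees $x=\vph(Wz)\in\reals^d$, where $W$ is a tall matrix and $\vph$ is an entrywise nonlinearity. Their main theorem concerns an adversary with $\ell_p$ budget $\eps$, for $p\ge 2$. It states that if
\begin{equation}\label{eq:cond}
\frac{\eps\, d^{\frac12-\frac1p}}{\smin}\longrightarrow0\qquad\text{as } d\to\infty,
\end{equation}
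then the gap between the adversarial and standard risks of the Bayes classifier tends to zero. Their proof is a calculation with singular Gaussian distributions in $\reals^d$. The class means and class probabilities run through this calculation, yet neither appears in \eqref{eq:cond}. This suggests a question:
\begin{quote}
\emph{(*) Can the theorem be proved without computing the distribution of the features or the best attack?}
\end{quote}
It can, by the following argument. The generator has a Lipschitz left inverse, which assigns a latent code to every point of $\reals^d$. A successful attack produces two nearby codes on opposite sides of a hyperplane. So $z$ is close to that hyperplane, and this is unlikely for a Gaussian vector with identity covariance.

\subsection{Summary of contributions}

\begin{itemize}
\item We prove the main theorem of \citet[Theorem 3.1]{jm} under its original hypotheses. The proof is the one paragraph of Section~\ref{proof:gmm}. The Bayes classifier is derived from scratch in Section~\ref{proof:bayes}, and no result of that paper is used.
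\item The same paragraph bounds the gap for every latent half-space classifier, optimal or not. The bound is attained for every choice of dimensions, norm and budget (Proposition~\ref{propo:sharp}).
\item We recover the other three results of Section 3 of that paper, with constants at least as good (Proposition~\ref{propo:example} and Theorems~\ref{thm:glm} and~\ref{thm:linear}). In particular, generalized linear models no longer need a calculation of their own.
\end{itemize}

\subsection{Related work}

The only earlier proof of the theorem that we know is the original one; our references to it follow the arXiv version. With $\Sigma=WW^\sT$ and $\tilde\mu=W\mu$, where $\pm\mu$ are the latent class means, \citet[Sections A.2 and A.3]{jm} carry out four calculations. They (i) derive the Bayes rule from the singular density of $\normal(\pm\tilde\mu,\Sigma)$; (ii) split the risk by label and solve the adversary's optimization problem in each part; (iii) identify the law of the Bayes score as $\normal(\pm a,a)$ with $a=\tilde\mu^\sT\Sigma^\dagger\tilde\mu$; and (iv) bound the resulting ratio $\|\Sigma^\dagger\tilde\mu\|_2/\|(\Sigma^{\dagger})^{1/2}\tilde\mu\|_2$. Here (i) becomes a ratio of two standard normal densities, and (ii)--(iv) are replaced by the single chain \eqref{eq:chain}, in which neither $\Sigma$ nor $\mu$ occurs. The elementary estimates underneath are common to both proofs: H\"older's inequality, the Lipschitz bound on $\vph^{-1}$, the norm of a pseudo-inverse, and the small Gaussian mass of a short interval. Our contribution is to show that these estimates suffice on their own once the attack is mapped into the latent space.

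The ideas that we combine are known. The splitting of adversarial risk into standard and boundary parts is from \citet{zhang}. Certifying a prediction through its margin and a Lipschitz constant is standard \citep{hein,tsuzuku}. \citet[Theorem 1]{zeng} transfer pointwise certificates through a Lipschitz encoder, and \citet{emmanouilidis} do so for encoders whose output is close to a Gaussian mixture. Closest in spirit is Remark~4 of \citet{fawzi}, which computes the vulnerability of a latent half-space as the Gaussian measure of a slab. That computation is for perturbations that stay on the data manifold, and for generators whose modulus of continuity holds with equality. Our example for sharpness uses the class-swapping attack of \citet{tsipras}.

\section{Problem Formulation}

We recall the risks and data models of \citet{jm}, and then write the Bayes classifiers in latent coordinates.

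\smallskip
\noindent{\bf Notations.} For $W\in\reals^{d\times k}$ of rank $k$, let $\smin$ be its smallest singular value and let $W^\dagger=(W^\sT W)^{-1}W^\sT$. Thus $W^\dagger W=I_k$, and $W^\dagger$ has operator norm $1/\smin$. We set $\sign(0)=+1$ and $1/\infty=0$. With $\Phi$ the standard normal distribution function, put
\[
\gamma(t):=2\Phi(t/2)-1\le \frac{t}{\sqrt{2\pi}},\qquad t\ge0.
\]
A normal density decreases with the distance from its mean, so $\gamma(t)$ is the largest probability that a normal variable of variance one gives to an interval of length $t$.

\subsection{Adversarial setting}

Let $(x,y)\in\reals^d\times\{\pm1\}$ be a random test point. Fix $p\in[2,\infty]$ and $\eps\ge0$. An \emph{attack} on $x$ is any $x'\in\reals^d$ with $\|x-x'\|_p\le\eps$; it need not lie in the support of the data. The standard and adversarial risks of a Borel classifier $h:\reals^d\to\{\pm1\}$ are\footnote{The event in $\AR(h)$ is a projection of a Borel set, so it is measurable for the completed law of $(x,y)$.}
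\[
\SR(h)=\prob\big(h(x)\ne y\big),\qquad \AR(h)=\prob\big(h(x')\ne y\text{ for some attack }x'\big).
\]
Since $x$ is an attack on itself, their difference, the \emph{boundary risk}, is
\begin{equation}\label{eq:BR}
\BR(h):=\AR(h)-\SR(h)=\prob\big(h(x)=y,\text{ and }h(x')=-y\text{ for some attack }x'\big).
\end{equation}
A constant classifier has boundary risk zero.

\subsection{Data generative model}

The features are $x=\vph(Wz)$ with $z\in\reals^k$. The matrix $W\in\reals^{d\times k}$ has rank $k$. The function $\vph:\reals\to\reals$ is applied to each coordinate and satisfies $\vph'\ge c$, for a constant $c>0$ independent of $d$. By the mean value theorem, $\vph$ is a bijection of $\reals$ and $\vph^{-1}$ is $(1/c)$-Lipschitz. We consider two laws for $(z,y)$.
\begin{itemize}
\item {\bf Gaussian mixture model.} For $\mu\in\reals^k$ and positive $\pi_+,\pi_-$ with sum one,
\begin{equation}\label{eq:gmm}
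\prob(y=\pm1)=\pi_\pm,\qquad z\mid y\sim\normal(y\mu,I_k).
\end{equation}
\item {\bf Generalized linear model.} For $\beta\in\reals^k$ and a nondecreasing $f:\reals\to[0,1]$,
\begin{equation}\label{eq:glm}
z\sim\normal(0,I_k),\qquad \prob(y=+1\mid z)=f(\beta^\sT z).
\end{equation}
\end{itemize}
All parameters other than $c$ may vary with $d$. Define the \emph{encoder} $\psi:\reals^d\to\reals^k$ and the \emph{latent budget} $r$ by
\[
\psi(v):=W^\dagger\vph^{-1}(v),\qquad r:=\frac{\eps\, d^{\frac12-\frac1p}}{c\,\smin}.
\]
Then $\psi(x)=z$, and condition \eqref{eq:cond} says that $r\to0$.

\subsection{Background on optimal classifiers}

We call $h$ a \emph{latent half-space classifier} if there are a unit vector $u\in\reals^k$ and a number $b$ such that
\begin{equation}\label{eq:half}
h(v)\,\big(u^\sT\psi(v)-b\big)\ge0\qquad\text{for all }v\in\reals^d.
\end{equation}
This allows any rule for breaking ties.

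\begin{propo}\label{propo:bayes}
Let $q=\log(\pi_-/\pi_+)$. In models \eqref{eq:gmm} and \eqref{eq:glm} respectively, the standard risk is minimized by
\begin{equation}\label{eq:bayes}
h^*(v)=\sign\big(\mu^\sT\psi(v)-q/2\big)\qquad\text{and}\qquad h^*(v)=\sign\big(f(\beta^\sT\psi(v))-1/2\big).
\end{equation}
Each of these is either constant or a latent half-space classifier.
\end{propo}

The proof is in Section~\ref{proof:bayes}. Minimizing the standard risk does not determine a classifier away from the support of the data, and different minimizers can differ in robustness \citep{suggala}. The functions \eqref{eq:bayes} agree on all of $\reals^d$ with the ones studied by \citet[Corollary 2.3]{jm}. They write the first with the matrix $(WW^\sT)^\dagger W$ in place of $(W^\dagger)^\sT$, and both matrices equal $UD^{-1}V^\sT$ if $W=UDV^\sT$ is a thin singular value decomposition.

\section{Main results}

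We state finite-dimensional bounds, from which the asymptotic statements follow by letting $r\to0$.

\subsection{Gaussian mixture model}

The last sentence of the following result is Theorem 3.1 of \citet{jm}.

\begin{thm}\label{thm:gmm}
In the Gaussian mixture model \eqref{eq:gmm}, for every $p\in[2,\infty]$, every latent half-space classifier $h$ satisfies
\[
\BR(h)\le\gamma(r)\le\frac{\eps\, d^{\frac12-\frac1p}}{c\sqrt{2\pi}\,\smin}.
\]
In particular $\BR(h^*)\le\gamma(r)$. Under condition \eqref{eq:cond}, the boundary risk of the Bayes classifier therefore tends to zero.
\end{thm}

We prove Theorem~\ref{thm:gmm} in Section~\ref{proof:gmm}. Every classifier $h$ has $\AR(h)\ge\SR(h)\ge\SR(h^*)$, so the theorem also shows that $h^*$ minimizes the adversarial risk to within $\gamma(r)$.

The short proof loses nothing in the worst case.

\begin{propo}\label{propo:sharp}
Fix $d\ge k\ge1$, $p\in[2,\infty]$ and $\eps,c,\sigma>0$. There is a Gaussian mixture model with these parameters and $\smin=\sigma$ in which $\BR(h^*)=\gamma(r)$.
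\end{propo}

Hence no condition weaker than \eqref{eq:cond} that involves only these parameters can force $\BR(h^*)\to0$. Some restriction on the classifier is also needed. The next example is Proposition 3.2 of \citet{jm}, with the risk evaluated exactly. As in their proof, the risk is averaged over $\mu$.

\begin{propo}\label{propo:example}
In model \eqref{eq:gmm}, let $\vph(t)=t$, let $W$ have rows of unit length, and draw $\mu\sim\normal(0,I_k/k)$ independently of $W$. Then $h(v)=\sign(v_1)$ satisfies
\[
\E\,\BR(h)=\Phi\Big(\frac{\eps}{\sqrt{1+1/k}}\Big)-\frac12\ \ge\ \Phi\Big(\frac{\eps}{\sqrt2}\Big)-\frac12.
\]
\end{propo}

The two propositions are proved in Sections~\ref{proof:sharp} and~\ref{proof:example}.

\subsection{Generalized linear models}

The proof of Theorem~\ref{thm:gmm} uses the law of $(z,y)$ only to bound the probability of one interval. It therefore also gives Theorem 3.3 of \citet{jm}.

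\begin{thm}\label{thm:glm}
In the generalized linear model \eqref{eq:glm}, every latent half-space classifier $h$ satisfies $\BR(h)\le\gamma(2r)$. In particular, $\BR(h^*)\to0$ under condition \eqref{eq:cond}. For an arbitrary law of $(z,y)$, a classifier satisfying \eqref{eq:half} has $\BR(h)\le2Mr$ whenever $u^\sT z$ has a density bounded by $M$.
\end{thm}

The proof is in Section~\ref{proof:glm}.

\subsection{Does the learner need to know the encoder?}

When $\vph$ is the identity, \citet[Theorem 3.4]{jm} showed that adversarial training reaches a vanishing boundary risk without knowledge of $W$. Write $h_\theta(v)=\sign(\theta^\sT v)$, and let $P$ be the orthogonal projection onto the range of $W$. Given samples $(x_i,y_i)_{i\le n}$ from the model and a strictly decreasing loss $\ell$, adversarial training minimizes
\[
R_n(\theta)=\frac1n\sum_{i=1}^n\ \sup_{\|v-x_i\|_2\le\rho}\ell(y_i\theta^\sT v),
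\]
where $\rho>0$ is the training radius.

\begin{thm}\label{thm:linear}
In model \eqref{eq:gmm} with $\vph(t)=t$ and $c=1$, every $\theta$ with $P\theta\ne0$ satisfies
\[
\BR(h_\theta)\le\gamma\big(r\,\|\theta\|_2/\|P\theta\|_2\big).
\]
Moreover, every minimizer $\widehat\theta$ of $R_n$ satisfies $\BR(h_{\widehat\theta})\le\gamma(r)$.
\end{thm}

Since $\|\theta\|_2/\|P\theta\|_2=(1-\|\theta-P\theta\|_2^2/\|\theta\|_2^2)^{-1/2}$, the first bound tends to zero exactly under their condition on $W$ and $\theta$. Section~\ref{proof:linear} contains the proof.

\section{Conclusion}

In the latent models of Javanmard and Mehrabi, an attack moves the latent code by at most $r$, so it can change a half-space decision only within distance $r$ of a hyperplane. This observation proves their theorem and gives the best possible bound in terms of $r$ for Gaussian mixtures. Bayes optimality serves only to identify the classifier as a half-space, and the Gaussian assumption then serves only to bound the mass of an interval.

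\appendix
\section{Proofs of the theorems and propositions}

\subsection{Proof of Proposition \ref{propo:bayes}}\label{proof:bayes}

Given $x$, the probability of error is smallest when one predicts the likelier label. Since $x$ and $z=\psi(x)$ determine each other, we may condition on $z$ instead. In model \eqref{eq:gmm} the odds of $y=+1$ given $z$ are
\[
\frac{\pi_+\,e^{-\|z-\mu\|_2^2/2}}{\pi_-\,e^{-\|z+\mu\|_2^2/2}}=e^{2\mu^\sT z-q},
\]
which gives the first rule in \eqref{eq:bayes}. It is constant if $\mu=0$, and otherwise satisfies \eqref{eq:half} with $(u,b)=(\mu,q/2)/\|\mu\|_2$.

In model \eqref{eq:glm} the probability of $y=+1$ given $z$ is $f(\beta^\sT z)$, which gives the second rule. If that rule is not constant, then $\beta\neq0$ and $t_0=\inf\{t:f(t)\ge1/2\}$ is finite. As $f$ is nondecreasing, \eqref{eq:half} holds with $(u,b)=(\beta,t_0)/\|\beta\|_2$. \qed

\subsection{Proof of Theorem \ref{thm:gmm}}\label{proof:gmm}

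Suppose that $h(x)=y$ and $h(x')=-y$ for some attack $x'$, and put $z'=\psi(x')$. By \eqref{eq:half}, we have $y(u^\sT z'-b)\le0\le y(u^\sT z-b)$. Therefore
\begin{equation}\label{eq:chain}
0\le y(u^\sT z-b)\le y\,u^\sT(z-z')\le\frac{\|\vph^{-1}(x)-\vph^{-1}(x')\|_2}{\smin}\le\frac{\|x-x'\|_2}{c\,\smin}\le r.
\end{equation}
The last three steps use, in order, that $\|u\|_2=1$ and $\|W^\dagger\|=1/\smin$; that $\vph^{-1}$ is $(1/c)$-Lipschitz; and H\"older's inequality $\|\cdot\|_2\le d^{1/2-1/p}\|\cdot\|_p$. Given $y$, the variable $y(u^\sT z-b)$ is normal with variance one, so it lies in $[0,r]$ with probability at most $\gamma(r)$. By \eqref{eq:BR}, $\BR(h)\le\gamma(r)$. The claim for $h^*$ follows from Proposition~\ref{propo:bayes}. \qed

\subsection{Proof of Proposition \ref{propo:sharp}}\label{proof:sharp}

Take $\pi_\pm=1/2$, $\vph(t)=ct$ and $\mu=(r/2)e_1$. Let $W=\sigma Q$, where $Q$ has orthonormal columns and its first column is $d^{-1/2}(1,\dots,1)^\sT$. The point
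\[
x'=cW(z-2y\mu)=x-y\,\eps\, d^{-1/p}(1,\dots,1)^\sT
\]
is an attack on $x$, and $(x',-y)$ has the same law as $(x,y)$. Hence
\[
\AR(h^*)\ge\prob\big(h^*(x')=-y\big)=\prob\big(h^*(x)=y\big)=1-\SR(h^*).
\]
Here $h^*(x)=\sign(z_1)$ and $yz_1\sim\normal(r/2,1)$, so $\SR(h^*)=\Phi(-r/2)$. Thus $\BR(h^*)\ge1-2\Phi(-r/2)=\gamma(r)$, and Theorem~\ref{thm:gmm} gives equality. \qed

\subsection{Proof of Proposition \ref{propo:example}}\label{proof:example}

An attack can change $x_1$ by any amount up to $\eps$, and by no more. Up to a null set, the event in \eqref{eq:BR} is therefore $\{0\le yx_1\le\eps\}$. Averaged over $\mu$, the vector $yz$ has law $\normal(0,(1+1/k)I_k)$, independently of $W$. The first row of $W$ is a unit vector, so $yx_1\sim\normal(0,1+1/k)$, which gives the formula. \qed

\subsection{Proof of Theorem \ref{thm:glm}}\label{proof:glm}

The chain \eqref{eq:chain} holds whatever the law of $(z,y)$, so $\BR(h)\le\prob(|u^\sT z-b|\le r)$. This is at most $\gamma(2r)$ if $z\sim\normal(0,I_k)$, and at most $2Mr$ if $u^\sT z$ has a density bounded by $M$. The claim for $h^*$ follows from Proposition~\ref{propo:bayes}. \qed

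\subsection{Proof of Theorem \ref{thm:linear}}\label{proof:linear}

If $h_\theta(x)=y$ and $h_\theta(x')=-y$ for an attack $x'$, then as in \eqref{eq:chain},
\[
0\le y\,\theta^\sT x\le y\,\theta^\sT(x-x')\le r\,\smin\,\|\theta\|_2.
\]
Given $y$, the variable $y\,\theta^\sT x=y\,(W^\sT\theta)^\sT z$ is normal with standard deviation $\|W^\sT\theta\|_2\ge\smin\|P\theta\|_2$. Dividing by this standard deviation gives the first bound.

For the second we repeat the projection argument of \citet[Section A.6]{jm}. Since $\ell$ is decreasing,
\[
R_n(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_i\theta^\sT x_i-\rho\|\theta\|_2\big).
\]
Each $x_i$ lies in the range of $W$. If $\theta\neq P\theta$, then replacing $\theta$ by $P\theta$ preserves every $\theta^\sT x_i$ and strictly lowers the norm, so it strictly lowers $R_n$. Hence $\widehat\theta=P\widehat\theta$. Either $\widehat\theta=0$ and the classifier is constant, or the first bound gives $\BR(h_{\widehat\theta})\le\gamma(r)$. \qed

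\end{document}
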